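# Minimax Generalization Error of Compressed Estimators under the Modified Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the modified Lipschitz condition with exponent $\gamma\in(0,1]$, the $k$-nearest neighbor (KNN) estimator has squared error $O(n^{-2\gamma/(2\gamma+1)})$ for every covariate distribution in every dimension. We determine how much of this guarantee survives a Gaussian projection from $\mathbb R^p$ to $\mathbb R^d$, for bounded covariates and responses.

First, compressed KNN retains no rate. It can converge arbitrarily slowly on a fixed planar distribution, for every $d$ and almost every projection. Second, we find the best rate over all compressed estimators. Suppose that the normalized secants of the support have squared entropy integral at most $w$, and that $N$ narrow cones cover the support as seen from any of its points. For $4\le N\le e^{w/100}$ and $C_0w\le d<p$, the minimax squared error is of order $\min(1,N/n)^{2\gamma/(2\gamma+1)}$. With margin exponent $\beta<1/\gamma$, the minimax excess classification error is of order $\min(1,N/n)^{\gamma(1+\beta)/(2\gamma+1)}$. One new nearest neighbor rule attains both rates.

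## 1 Introduction

KNN adapts to the distribution of its inputs. If the regression function varies little over balls of small *probability*, its error can be bounded with no density, doubling or dimension assumption. Zhang and Li (2023, Section 4.1) state a guarantee of this kind for KNN applied after a random projection. This paper asks what the best such guarantee is. We show that the KNN rule must be changed, and that even the best rule loses a factor in sample size, which we determine up to constants.

### 1.1 Random Projections

A Gaussian matrix nearly preserves all distances in a set once its number of rows exceeds a multiple of the squared entropy integral of the normalized secants (Johnson and Lindenstrauss, 1984; Klartag and Mendelson, 2005). Zhang and Li (2023) deduce that every $k$th nearest *distance* is then nearly preserved. The *identity* of the neighbors need not be. Sao (2026) quantifies this for high-dimensional Gaussian data.

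### 1.2 KNN: Literature Review

Stone (1977) proved the universal consistency of KNN by covering Euclidean space with cones. Chaudhuri and Dasgupta (2014) introduced the smoothness condition used here. Their rates hold in any separable metric space, and the number of cones does not enter them. Döring et al. (2017) combined this condition, under the name *modified Lipschitz*, with the weak margin condition. KNN is known to be sensitive to nonlinear changes of metric: it can be inconsistent on $\mathbb R$ under a uniformly equivalent metric (Pestov, 2025).

### 1.3 KNN+Random Projections

Kabán (2015) bounded the error of compressed 1-NN using the entropy integral. Reeve and Brown (2017) obtained minimax rates for regular measures on manifolds. They also treated the modified Lipschitz condition, assuming that approximate search inflates the probability of the neighbor ball by a bounded factor.

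Theorems 3 and 5 of Zhang and Li (2023) list no such assumption. Their proofs, however, use local homogeneity of the measure (their Assumption 2, invoked in their Lemma 3). To our knowledge, the achievable rate without homogeneity was unknown.

### 1.4 Summary of Contributions

All results assume the modified Lipschitz condition and bounded data. Below, $w$ bounds the squared entropy integral and $N$ bounds the number of cones.

- **Compressed KNN has no measure-free rate** (Theorem 2). Homogeneity therefore cannot be omitted from Theorems 3 and 5 of Zhang and Li (2023).
- **A modified rule attains the uncompressed rates with $n$ replaced by $N^{-1}n$**, provided $d\ge C_0w$ and, for classification, $\beta<1/\gamma$ (Theorems 3(i) and 4(i)).
- **No estimator does better.** For $4\le N\le e^{w/100}$ and $w\le p-1$, the loss of the factor $N$ is unavoidable at every $d\le p-1$. If $N$ is unrestricted, then $d\gtrsim w$ is also necessary (parts (ii) and (iii) of Theorems 3 and 4).

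## 2 Problem Setting

**Notations.** Norms are Euclidean, and $\operatorname{dir}(z)=z/\|z\|$. Closed and open balls are $\mathbb B$ and $\mathbb B^\circ$. We set $\operatorname{sign}(0)=1$. The constants $c,C,c_0,C_0$ are absolute. Constants hidden in $\lesssim,\gtrsim,\asymp$ depend only on the parameters $\gamma,\beta,C_\beta$ below.

We have $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^p\times[-1,1]$. In classification, $Y\in\{\pm1\}$. The law $\mu$ of $X$ is carried by a bounded Borel set $\mathcal X$, and $f(x)=\mathbb E[Y\mid X=x]$. Learning has two stages.

- **Stage I.** Draw $A\in\mathbb R^{d\times p}$ with i.i.d. $\mathsf N(0,1/d)$ entries, independently of the data.
- **Stage II.** Predict at $x$ by a measurable function of $A$, $(AX_i,Y_i)_{i\le n}$ and $Ax$. Any such rule is called a *compressed estimator*.

**Assumption 1** (Modified Lipschitz condition). *For some $\gamma\in(0,1]$ and all $x,y\in\mathcal X$,*
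$$|f(x)-f(y)|\le\mu\big(\mathbb B^\circ(x,\|x-y\|)\big)^\gamma .$$

This is the form of Chaudhuri and Dasgupta (2014). It implies Assumption 4 of Zhang and Li (2023) with $\mathsf{dim}=1/\gamma$.

**Definition 1** (Entropy integral). Let $T=\{\operatorname{dir}(x-y):x\ne y\in\mathcal X\}$. Set $\mathcal I(T)=\int_0^1\sqrt{\mathcal H(s,T)}\,ds$, where $\mathcal H(s,T)$ is the logarithm of the $s$-packing number.

**Definition 2** (Cone number). Fix $\theta=10^{-6}$. The cone number of $\mathcal X$ is the least $N$ such that, for every $z\in\mathcal X$, the directions $\{\operatorname{dir}(x-z):x\in\mathcal X\setminus\{z\}\}$ can be covered by $N$ sets of diameter at most $\theta$.

Taking a maximal $\theta/2$-packing of $T$ shows that
$$\text{cone number}\le\exp\big(4\theta^{-2}\mathcal I^2(T)\big).\tag{1}$$

For $w\ge1$, let $\mathcal P(w,N)$ be the class of distributions that satisfy Assumption 1, have $\mathcal I^2(T)\le w$, and have cone number at most $N$. Let $\mathcal P(w)$ be the class without the last restriction.

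As in earlier work, errors are conditional on $A$:
$$\mathcal R(\hat f)=\mathbb E\big[(\hat f(X)-f(X))^2\mid A\big],\qquad 
\mathcal E(\hat g)=\mathbb E\big[|f(X)|\,\mathbf 1\{\hat g(X)\ne\operatorname{sign}f(X)\}\mid A\big].$$
The second quantity is the misclassification rate minus the Bayes rate.

**Definition 3** (Minimax error). $\mathcal R_n^*(\mathcal P)$ is the infimum of those $r$ for which some compressed estimator satisfies $\mathbb P_A(\mathcal R\le r)\ge0.9$ for every distribution in $\mathcal P$. The quantity $\mathcal E_n^*(\mathcal P)$ is defined in the same way.

We use the following known result.

**Theorem 1** (Matrix deviation inequality; Liaw et al., 2017). *Let $S\subset\mathbb R^p$ be bounded and symmetric, and let $g\sim\mathsf N(0,I_p)$. With probability at least $1-2e^{-u^2}$,*
$$\sup_{z\in S}\big|\|Az\|-\|z\|\big|\le Cd^{-1/2}\Big(\mathbb E\sup_{z\in S}\langle g,z\rangle+u\sup_{z\in S}\|z\|\Big).$$

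Call $A$ **faithful** if $|\|Az\|-\|z\||\le\theta$ for all $z\in T\cup(T-T)$. Dudley's inequality gives $\mathbb E\sup_{z\in T}\langle g,z\rangle\le C\,\mathcal I(T)$. Hence, for $d\ge C_0w$, the matrix $A$ is faithful with probability at least $1-2e^{-cd}\ge0.9$.

A faithful matrix changes distances in $\mathcal X$ by a factor in $[1-\theta,1+\theta]$. Since $\|Au-\operatorname{dir}(Au)\|\le\theta$ on $T$, it also satisfies
$$\big|\,\|\operatorname{dir}(Au)-\operatorname{dir}(Av)\|-\|u-v\|\,\big|\le3\theta\qquad(u,v\in T).\tag{2}$$

## 3 Properties of Perturbed Neighborhoods

### 3.1 Technical challenge

Without homogeneity, enlarging a ball by a factor $1+\delta$ can multiply its probability by any amount. Preserving neighbor distances then gives no control of the bias. The next theorem shows that this obstruction is real.

Call an estimator *rank-based* if it depends on the query $x$ only through the permutation that sorts the distances $\|A(X_i-x)\|$. It may depend on $A$ and the training sample in any way. This includes compressed KNN with any $k$ and any weights chosen from the training sample.

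**Theorem 2.** *Let $\gamma\in(0,1]$, and let $\alpha_n>0$ tend to zero. There is an atomless covariate distribution in the unit disk of $\operatorname{span}(e_1,e_2)$, with labels $Y\in\{\pm1\}$, such that:*

1. *Assumption 1 holds, and $\mu(|f|\le s)\le4(2s)^{1/\gamma}$ for all $s>0$.*
2. *For every $d$, every matrix $A$ with $\langle Ae_1,Ae_2\rangle\ne0$, and all $n\ge n_0(A)$, every rank-based regression estimator has $\mathcal R\ge\alpha_n$ and every rank-based classifier has $\mathcal E\ge\alpha_n$.*

The proof is in Appendix A.1. Here $\mathcal I(T)\le C$, and a Gaussian matrix meets the condition on $A$ almost surely. Uncompressed KNN converges at a polynomial rate on the same distribution (Fact 4).

### 3.2 Main results

Our remedy is to search for neighbors either very close to the query or in the direction pointing *away from its nearest landmark*.

Let $Q\subset\mathcal X$ be a nonempty finite set of landmarks. For a query $y$, let $q\in Q$ minimize $\|A(y-q)\|$, and call the minimum $r$. All ties are broken by index. A point $x$ is **admissible** for $y$ if
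$$\|A(x-y)\|\le r/2,\quad\text{or}\quad r>0\ \text{ and }\ \|\operatorname{dir}(A(x-y))-\operatorname{dir}(A(y-q))\|\le1/5.\tag{3}$$
This can be checked from the projected points alone.

For the analysis, fix $t,\kappa>0$. Put $D(y)=\operatorname{dist}(y,Q)$ and
$$W=\{y\in\mathcal X:\mu(\mathbb B^\circ(y,D(y)))\le t\}.$$
Let $S_\rho(y)$ be the set of admissible $x\in\mathcal X$ with $\|A(x-y)\|\le\rho$. Call $y\in W$ **good** if, for some $\rho$,
$$\mu(S_\rho(y))\ge\kappa\qquad\text{and}\qquad|f-f(y)|\le2t^\gamma\quad\mu\text{-a.e. on }S_\rho(y).$$
The other points of $W$ are **bad**. The next lemma is in the spirit of Stone's cone lemma.

**Lemma 1.** *Suppose that Assumption 1 holds, the cone number is at most $N$, and $A$ is faithful. Then, for every $z\in\mathcal X$,*
$$\mu\{y\text{ bad}:\|y-z\|\le D(y)\}\le(1+2/\theta)N\kappa .$$

*Proof.* Put $\Lambda=10^4$. Split $\{y\in W:\|y-z\|\le D(y)\}$ into $N$ Borel sets, in each of which the directions from $z$ differ by at most $\theta$. The point $z$ itself may be placed in any of them. Let $\Gamma$ be one of these sets. We show that its bad points have mass at most $(1+2/\theta)\kappa$.

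We may assume $\mu(\Gamma)\ge\kappa$. Since $D(z)\le\|y-z\|+D(y)$, every $y\in\Gamma$ satisfies
$$D(y)\ge\max\{\|y-z\|,\,D(z)/2\}.\tag{4}$$

**Step 1: points with a heavy local ball are good.** Let $y\in W$. Any $x\in\mathcal X$ satisfying the first condition in (3) has $\|x-y\|\le D(y)$, so $|f(x)-f(y)|\le t^\gamma$. Every point of $\mathbb B(y,D(y)/3)\cap\mathcal X$ satisfies that condition. Thus $y$ is good if $\mu(\mathbb B(y,D(y)/3))\ge\kappa$.

For $s\ge0$, consider the set
$$\{y\in\Gamma:\|y-z\|\le s,\ D(y)\ge s/(2\Lambda)\}.$$
Cut it into $1/\theta$ radial slices of equal width. Each slice has diameter at most $2\theta s\le s/(6\Lambda)$, so it lies in $\mathbb B(y,D(y)/3)$ for each of its points $y$. A slice containing a bad point therefore has mass below $\kappa$. The bad points of the displayed set have mass at most $\kappa/\theta$.

**Step 2: the two ends of the cone.** Define
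$$s_*=\sup\{s:\mu(x\in\Gamma:\|x-z\|\ge s)\ge\kappa\},\qquad\Gamma_*=\{x\in\Gamma:\|x-z\|\ge s_*\}.$$
Then $\mu(\Gamma_*)\ge\kappa$, and the part of $\Gamma$ strictly beyond $s_*$ has mass at most $\kappa$.

Apply Step 1 with $s=\Lambda D(z)$ and with $s=s_*$. By (4), the bad points with $\|y-z\|\le\Lambda D(z)$ or $s_*/\Lambda\le\|y-z\|\le s_*$ have total mass at most $2\kappa/\theta$. It remains to prove that $y\in\Gamma$ is good whenever
$$\Lambda D(z)<b:=\|y-z\|<s_*/\Lambda .$$

**Step 3: the selected landmark is close to $z$.** We have $0<b\le D(y)\le(1+1/\Lambda)b$. By faithfulness, the landmark $q$ in (3) satisfies $\|y-q\|\le(1+2/\Lambda)b$. Put $v=(y-z)/b$ and $g=(q-z)/b$. Then $\|v-g\|\le1+2/\Lambda$ and $\|g\|\le3$.

Take any $x\in\Gamma_*$, and write $x-z=au$ with $\|u\|=1$. Then $a\ge\Lambda b$ and $\|u-v\|\le\theta$. Since $\|au-bg\|=\|x-q\|\ge D(x)\ge a$, squaring gives
$$2\langle u,g\rangle\le(b/a)\|g\|^2\le9/\Lambda .$$
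Consequently,
$$\|g\|^2=\|v-g\|^2-1+2\langle v,g\rangle\le\frac4\Lambda+\frac4{\Lambda^2}+\frac9\Lambda+6\theta<0.04^2 .$$
By Fact 2, $\|\operatorname{dir}(y-q)-v\|\le0.08$ and $\|\operatorname{dir}(x-y)-v\|\le2/\Lambda+\theta$. Therefore
$$\|\operatorname{dir}(x-y)-\operatorname{dir}(y-q)\|\le0.09\qquad\text{for all }x\in\Gamma_*.\tag{5}$$
By (2), all of $\Gamma_*$ is admissible for $y$.

**Step 4: the admissible points lie in one light ball.** Set $\rho=\sup_{x\in\Gamma_*}\|A(x-y)\|$, so that $\mu(S_\rho(y))\ge\kappa$. Fix $x\in\Gamma_*$ with $\|A(x-y)\|\ge\rho/1.2$.

Let $x'\in S_\rho(y)$. If it satisfies the first condition in (3), Step 1 bounds $|f(x')-f(y)|$. Otherwise, faithfulness, (2) and (5) give
$$\|x'-y\|\le1.5\|x-y\|,\qquad\|\operatorname{dir}(x'-y)-\operatorname{dir}(x-y)\|\le0.3 .$$
Apply Fact 2 with vertex $y$, and then with vertex $z$:
$$\|x-x'\|\le\|x-y\|\le\|x-z\|\le D(x).$$
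Since $x\in W$, both $f(x')$ and $f(y)$ are within $t^\gamma$ of $f(x)$. So $y$ is good. $\square$

**Remark 1.** An admissible point $x'$ need not be a near neighbor of $y$. The proof finds a third point $x$ that has both $x'$ and $y$ as near neighbors. No ball is ever enlarged, so homogeneity is not needed.

## 4 Analysis of Function Regression

We now define the **outward KNN estimator**. It uses $\gamma$ and $N$, but not $\mu$ or the margin exponent.

Put $\nu=2+1/\gamma$, $\tau_l=2^{-l}$ and $t_l=\tau_l^{1/\gamma}$. Let $L$ be the largest integer with $\tau_L^\nu\ge6\nu N/n$. If $L<1$, output zero. Otherwise, for $1\le l\le L$, set
$$\lambda_l=\nu(L-l+1),\qquad M_l=\lceil\lambda_l/t_l\rceil,\qquad k_l=\lceil4\lambda_l/\tau_l^2\rceil .$$
Note that $M_l\le2\nu/t_L\le n/3$. The last $n'=\lfloor n/2\rfloor$ observations are called *voters*.

1. At level $l$, use the landmarks $Q_l=\{X_1,\dots,X_{M_l}\}$. Among the voters admissible for $y$, select the $k_l$ nearest in projected distance. Let $h_l(y)$ be their mean response, or zero if there are too few.
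2. Start from $f_0=0$. Let $f_l(y)$ be the point of $[f_{l-1}(y)-9\tau_l,\ f_{l-1}(y)+9\tau_l]$ closest to $h_l(y)$. Output $\hat f=f_L$.

The comparison of successive scales is in the spirit of Lepski (1990). Both upper bounds follow from one deviation estimate, localized to level sets of $f$.

**Lemma 2.** *Adopt the hypotheses of Lemma 1, and let $1\le l\le L$. Let $V,Z\subset\mathcal X$ be Borel sets such that $Z$ contains every $z\in\mathcal X$ with $|f(z)-f(y)|\le\tau_l$ for some $y\in V$. Then*
$$\mathbb P\big(X\in V,\ |\hat f(X)-f(X)|>12\tau_l\ \big|\ A\big)\lesssim(L-l+1)^2\,2^{-\nu(L-l)}\mu(Z).$$

**Theorem 3.** *The following hold for all $n\ge1$.*

*(i) For every distribution in $\mathcal P(w,N)$ and every faithful $A$, the outward KNN estimator satisfies*
$$\mathcal R(\hat f)\lesssim\min(1,N/n)^{\frac{2\gamma}{2\gamma+1}}.$$
*In particular, this holds with probability at least $1-2e^{-cd}$ when $d\ge C_0w$.*

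*(ii) If $4\le N\le e^{w/100}$, $w\le p-1$ and $d\le p-1$, then*
$$\mathcal R_n^*(\mathcal P(w,N))\gtrsim\min(1,N/n)^{\frac{2\gamma}{2\gamma+1}}.$$

*(iii) If $1\le d\le c_0w$ and $w\le p-1$, then $\mathcal R_n^*(\mathcal P(w))\gtrsim1$.*

Lemma 2 and Theorem 3 are proved in Appendix A.

**Remark 2.** For large $p$, take $w=d=p-1$ and $N=\lfloor e^{(p-1)/100}\rfloor$ in (ii). Discarding a *single* random direction raises the worst-case sample size for a fixed small error from $O(1)$ to $e^{\Omega(p)}$.

## 5 Analysis of Supervised Classification

**Assumption 2** (Weak margin condition). *For some $0\le\beta<1/\gamma$ and $C_\beta\ge1$, we have $\mu(0<|f|\le s)\le C_\beta s^\beta$ for all $s>0$.*

The case $\beta=0$ imposes no restriction. A subscript $\beta$ on a class indicates binary labels and Assumption 2.

**Theorem 4.** *The following hold for all $n\ge1$.*

*(i) For every distribution in $\mathcal P_\beta(w,N)$ and every faithful $A$, the outward KNN classifier satisfies*
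$$\mathcal E(\operatorname{sign}\hat f)\lesssim\min(1,N/n)^{\frac{\gamma(1+\beta)}{2\gamma+1}}.$$

*(ii) Under the conditions of Theorem 3(ii),*
$$\mathcal E_n^*(\mathcal P_\beta(w,N))\gtrsim\min(1,N/n)^{\frac{\gamma(1+\beta)}{2\gamma+1}}.$$

*(iii) Under the conditions of Theorem 3(iii), $\mathcal E_n^*(\mathcal P_\beta(w))\gtrsim1$.*

The proof is in Appendix B. Together, the two theorems give the minimax rates.

**Corollary 1.** *If $4\le N\le e^{w/100}$ and $C_0w\le d\le p-1$, then*
$$\mathcal R_n^*(\mathcal P(w,N))\asymp\min(1,N/n)^{\frac{2\gamma}{2\gamma+1}},\qquad
\mathcal E_n^*(\mathcal P_\beta(w,N))\asymp\min(1,N/n)^{\frac{\gamma(1+\beta)}{2\gamma+1}}.$$
*For such $w$ and $d$, the same formulas hold for $\mathcal P(w)$ and $\mathcal P_\beta(w)$, with $N$ replaced by $e^{cw}$ in the lower bounds and, by (1), by $e^{Cw}$ in the upper bounds.*

### 5.1 Comparison with previous results

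| Work | Compressed | Condition on the covariates | Conclusion |
|---|---|---|---|
| Chaudhuri and Dasgupta (2014) | no | none | KNN rate with sample size $n$ |
| Kabán (2015) | yes | entropy integral | 1-NN bound with twice the Bayes error |
| Reeve and Brown (2017) | yes | regular measure on a manifold, or bounded mass inflation | uncompressed exponent |
| Zhang and Li (2023) | yes | entropy integral and local homogeneity | uncompressed exponent |
| This paper | yes | entropy integral, which bounds $N$ | minimax rate with sample size $n/N$ |

The rates in Corollary 1 do not change with $d$ on the range $C_0w\le d<p$. Thus the worst-case cost of compression cannot be described by a distortion factor such as $(1-\delta)^{-2}$, which tends to one as $d$ grows. Our examples are highly inhomogeneous, so they do not conflict with results that assume homogeneity.

## 6 Conclusions

Under the modified Lipschitz condition, near-isometry gives compressed KNN no convergence rate. In the range of Corollary 1, the minimax cost of compression is a division of the sample size by the cone number, and outward KNN achieves it for both regression and classification. The results concern worst-case rates. The absolute constants have not been optimized, and we make no claim about practical performance.

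## A Proofs for Function Regression

In all constructions, $Y\in\{\pm1\}$ has conditional mean $f(X)$.

### A.1 Proof of Theorem 2

**Construction.** For $n\ge2$, choose $u_n\in[n^{-3},1/2]$ with $u_n\to0$ and $u_n^3/\alpha_n\to\infty$. For $\xi\in(0,1)$, define
$$\psi(\xi)=\max\big(\{1\}\cup\{n^4:2u_n\ge\xi\}\big),\qquad\varphi(\xi)=\exp\Big(-\int_\xi^1\psi\Big).$$
The function $\psi$ is finite because $u_n\to0$. The function $\varphi$ is strictly increasing, and
$$\varphi(\xi')\ge e^n\varphi(\xi)\quad\text{whenever }\xi\le u_n\text{ and }\xi'\ge\xi+n^{-3}.\tag{6}$$
Let $X=\varphi(\Xi)V$, where $\Xi$ is uniform on $(0,1)$ and $V$ is independent and uniform on $\{\pm e_1,\pm e_2\}$. Set
$$f(\varphi(\xi)v)=\pm\tfrac12(\xi/4)^\gamma,$$
with the plus sign for $v=\pm e_1$ and the minus sign for $v=\pm e_2$. The stated bound on $\mu(|f|\le s)$ is immediate.

**Smoothness.** Let $x,y$ have parameters $\xi,\xi'$. If they lie on the same ray, $\mathbb B^\circ(x,\|x-y\|)$ contains the open segment between them, which has mass $|\xi-\xi'|/4$. Assumption 1 follows from subadditivity of $s\mapsto s^\gamma$.

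If they lie on different rays, then $\|x-y\|\ge\max(\|x\|,\|y\|)$. The ball contains the ray of $x$ up to parameter $\max(\xi,\xi')$, so its mass is at least $\max(\xi,\xi')/4$. Assumption 1 again follows.

**The projected ranking.** Define $\chi(e_1)=1$, $\chi(e_2)=\operatorname{sign}\langle Ae_1,Ae_2\rangle$ and $\chi(-v)=-\chi(v)$. For all $v,v'\in\{\pm e_1,\pm e_2\}$, the number $\langle Av,Av'\rangle$ is nonzero and has sign $\chi(v)\chi(v')$.

Fix $\xi\le u_n$. Consider the event that

- the numbers $\xi,\Xi_1,\dots,\Xi_n$ are pairwise at least $n^{-3}$ apart, and
- the numbers $\log\|AX_i\|$ are pairwise at least $n^{-3}$ apart.

Since $\psi\ge1$, all the random variables involved have densities at most one. By a union bound, the event has probability at least $1-2/n$.

Work on this event, with $n$ large in terms of $A$, and let $x=\varphi(\xi)v$. If $\Xi_i<\xi$, then (6) gives
$$\|A(X_i-x)\|^2-\|Ax\|^2=\|AX_i\|^2-2\langle Ax,AX_i\rangle=-\chi(v)\chi(V_i)\,b_i\,\varphi(\xi)\varphi(\Xi_i),$$
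where $b_i$ lies between two positive constants depending only on $A$. The radii $\varphi(\Xi_i)$ of these points differ from one another by factors of at least $e^n$.

If $\Xi_i>\xi$, then $\|A(X_i-x)\|=(1+O_A(e^{-n}))\|AX_i\|$. This exceeds the projected distance from $x$ to every point of the previous kind. The ranking is therefore:

1. points with $\Xi_i<\xi$ and $\chi(V_i)=\chi(v)$, by decreasing $\Xi_i$;
2. points with $\Xi_i<\xi$ and $\chi(V_i)\ne\chi(v)$, by increasing $\Xi_i$;
3. points with $\Xi_i>\xi$, by increasing $\|AX_i\|$.

It depends on $v$ only through $\chi(v)$. The two directions sharing a value of $\chi$ thus receive the same prediction, although their values of $f$ are opposite.

Averaged over $v$, the squared error is at least $f^2$ and the excess classification error is at least $|f|/2$. Integrating over $\xi\le u_n$ shows that both errors are at least $cu_n^3$, which exceeds $\alpha_n$ for large $n$. $\square$

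### A.2 Proof of Lemma 2

Say that level $j$ *succeeds* at $y$ if $|h_j(y)-f(y)|\le3\tau_j$. If levels $1,\dots,l$ succeed, induction gives $f_j(y)=h_j(y)$ for $j\le l$, because $3\tau_j+3\tau_{j-1}=9\tau_j$. In that case
$$|\hat f(y)-f(y)|\le3\tau_l+9\sum_{j>l}\tau_j\le12\tau_l .$$
It therefore suffices to bound the probability that some level $j\le l$ fails.

Fix $j\le l$. Use the notation of Section 3.2 with $Q=Q_j$, $t=t_j$ and $\kappa=2k_j/n'$. Failure at $y$ requires one of four events.

- **(a)** $y\notin W$. No landmark then lies in the ball $\mathbb B(y,R_{t_j}(y))$ of Fact 1. This has probability at most $(1-t_j)^{M_j}\le e^{-\lambda_j}$.
- **(b)** $y$ is good, but its set $S_\rho(y)$ contains fewer than $k_j$ voters. The voters are independent of $Q$, and their expected number in this set is at least $2k_j$. Chernoff's bound gives probability at most $e^{-k_j/4}\le e^{-\lambda_j}$.
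- **(c)** The mean of $Y_i-f(X_i)$ over the $k_j$ selected voters exceeds $\tau_j$ in absolute value. Conditionally on the covariates, Hoeffding's inequality gives probability at most $2e^{-k_j\tau_j^2/2}\le2e^{-\lambda_j}$.
- **(d)** $y$ is bad.

Indeed, if none occurs, the selected voters lie in $S_\rho(y)$, and the error is at most $2t_j^\gamma+\tau_j=3\tau_j$ almost surely.

To bound (d), split the bad points of $V$ into $V_1$, where $D(y)\ge R_{t_l}(y)$, and the remainder $V_2$. By Fact 1, for every $y\in V$ the set $\mathbb B(y,R_{t_l}(y))\cap\mathcal X$ lies in $Z$ and has mass at least $t_l$. Fubini's theorem and Lemma 1 give
$$t_l\,\mu(V_1)\le\int_Z\mu\{y\text{ bad}:\|y-z\|\le D(y)\}\,\mu(dz)\lesssim N\kappa\,\mu(Z).$$

For $y\in V_2$, the nearest landmark in the original metric lies in $Z$. Applying Lemma 1 at each such landmark gives $\mu(V_2)\lesssim N\kappa\,|Q\cap Z|$, and $\mathbb E|Q\cap Z|\le M_j\mu(Z)$. Hence
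$$\mathbb E\,\mu(V_1\cup V_2)\lesssim N\kappa\,(t_l^{-1}+M_j)\,\mu(Z)\lesssim\frac{N\lambda_j^2}{n\tau_j^2t_l}\,\mu(Z).$$

Sum over $j\le l$ and use $V\subset Z$. The probability in the lemma is at most a constant times
$$\Big(e^{-\lambda_l}+\frac Nn\lambda_l^2\tau_l^{-\nu}\Big)\mu(Z).$$
The claim follows from $N/n\le\tau_L^\nu$. $\square$

### A.3 Proof of Theorem 3(i)

If $L<1$, then $N/n\gtrsim1$ and the bound is trivial. Otherwise $\tau_L\asymp(N/n)^{\gamma/(2\gamma+1)}$. Since $|\hat f-f|\le2$, Lemma 2 with $V=Z=\mathcal X$ gives
$$\mathcal R(\hat f)\lesssim\tau_L^2+\sum_{l=1}^L\tau_l^2(L-l+1)^22^{-\nu(L-l)}\lesssim\tau_L^2 ,$$
where the last step uses $\nu>2$. $\square$

### A.4 Proof of Theorem 3(ii)

We use Assouad's method, as in Audibert and Tsybakov (2007). The additional ingredient is a tiny displacement that determines each point's nearest neighbor but is hidden by the projection. We allow any $0\le\beta<1/\gamma$, so that the construction also serves for classification.

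**Construction.** Set
$$J=N-3,\qquad t=c_1\min(1,J/n)^{\frac1{2\gamma+1}},\qquad\tau=t^\gamma/2,\qquad G=\lfloor\tau^\beta/(6t)\rfloor .$$
Since $\beta\gamma<1$, we can choose $c_1=c_1(\gamma,\beta)\le1/2$ so that $\tau^\beta\ge6t$ whenever $t\le c_1$. Then $\tau^\beta/12\le Gt\le\tau^\beta/6$.

Let $e$ be a unit vector and $H=e^\perp$. By Fact 3, there are unit vectors $v_1,\dots,v_J\in H$ at mutual distances at least $1.3$.

Take parameters $\Delta\ge10$, $0<\zeta\le1/100$ and $0<\varepsilon\le1$. Take signs $s_{gi}$ and vectors $U_{gi}$ in the unit ball of $H$. Group $g\in\{1,\dots,G\}$ consists of:

- two *hubs* $g\Delta e\pm e/10$, each of mass $t$, with $f=\pm\tau$ respectively;
- $J$ *satellites* $g\Delta e+v_i+\zeta(U_{gi}+\varepsilon s_{gi}e)$, each of mass $t/J$, with $f=s_{gi}\tau$.

The origin carries the remaining mass, which is at least $1/2$, and has $f=0$.

**Membership in the class.** A satellite is within $1.03$ of the hub of its own sign. The other hub is strictly farther, and all other points are at distance at least $1.26$. Thus, if $x$ is a satellite and $f(y)\ne f(x)$, the ball $\mathbb B^\circ(x,\|x-y\|)$ contains a hub. If $x$ is a hub or the origin, the ball contains the atom $x$. In either case its mass is at least $t$, while $|f(x)-f(y)|\le t^\gamma$. So Assumption 1 holds.

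Assumption 2 holds because $|f|\in\{0,\tau\}$ and $\mu(f\ne0)=3Gt\le\tau^\beta$.

A group contains at most $J+1$ points besides any given one. For large $\Delta$, all other directions from that point are within $\theta/2$ of $\pm e$, as are all directions from the origin. The cone number is therefore at most $J+3=N$.

The set $T$ has at most $(G(J+2)+1)^2$ elements. It lies within distance $\eta$ of a fixed set of at most $N^2$ vectors, where $\eta\to0$ as $\zeta\to0$ and $\Delta\to\infty$, uniformly in $U,s,\varepsilon$. Hence
$$\mathcal I(T)\le\sqrt{2\log N}+2\eta\sqrt{\log|T|}.$$
Fix $\zeta$ and $\Delta$ so that this is at most $\sqrt w$.

**The projection hides the signs.** Draw all $s_{gi}$ and $U_{gi}$ independently and uniformly. Since $d\le p-1$, almost surely $A$ maps $H$ onto $\mathbb R^d$. So $Ae=Ae'$ for some $e'\in H$.

Given $A$ and $s$, the total variation distance between the arrays $(A(U_{gi}+\varepsilon s_{gi}e))_{g,i}$ and $(AU_{gi})_{g,i}$ is at most
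$$\min\{1,\ GJ\cdot\mathrm{TV}(U_{11}+\varepsilon e',\,U_{11})\}.$$
This tends to zero with $\varepsilon$. By dominated convergence, we can fix $\varepsilon>0$ so that its expectation over $A$ is at most $0.01$.

**The labels do not reveal the signs.** Give the estimator the whole first array, and tell it which atom produced each observation. This only adds information.

Suppose for the moment that the first array is replaced by the second. Then only the labels depend on $s$. Flipping one sign changes the law of the observations by a Kullback–Leibler divergence of
$$n\,\frac tJ\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{4nt\tau^2}J=\frac{nt^{2\gamma+1}}J\le\frac12 .$$
By Pinsker's inequality, each sign is predicted wrongly with probability at least $1/4$. With the true array, this probability is at least $0.24$.

Let $F(A,s,U)\in[0,1]$ be the expected fraction of satellites at which the prediction has the wrong sign, the expectation being over the sample. Some fixed $(s,U)$ has $\mathbb E_AF\ge0.24$. For this distribution, $\mathbb P_A(F\ge0.1)\ge0.14/0.9>0.1$. On that event,
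$$\mathcal R\ge0.1\,Gt\tau^2\gtrsim\tau^{2+\beta}\quad\text{in regression},\qquad
\mathcal E\ge0.1\,Gt\tau\gtrsim\tau^{1+\beta}\quad\text{in classification}.\tag{7}$$
Take $\beta=0$ and use $J\ge N/4$. $\square$

### A.5 Proof of Theorem 3(iii)

By the volumetric packing bound, every subset of an $(m+1)$-dimensional subspace has $\mathcal I^2(T)\le C(m+1)$. Choose an integer $m\ge cw$ such that this is at most $w$ and $m+1\le p$. This is possible because $1\le d\le c_0w$ forces $w$ to be large.

Let $H\subset e^\perp$ now have dimension $m$. Use the construction of A.4 with
$$G=1,\qquad t=c_1,\qquad\zeta=1/100,\qquad J=\lceil e^{m/100}\rceil .$$
Replace satellite $i$ by a *cloud* of the same mass, distributed as $\Delta e+v_i+\zeta(U+\varepsilon s_ie)$ with $U$ uniform in the unit ball of $H$. Since $f$ is constant on each cloud, the verification of Assumptions 1 and 2 is unchanged.

Reveal $s$ to the estimator, and condition on the query lying in a cloud. Its cloud index $I$ is uniform. First set $\varepsilon=0$. The projected query is then equivalent to $Z=P(v_I+\zeta U)$, where $P$ is the orthogonal projection onto the row space of $A|_H$. That space has dimension $d$ almost surely.

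Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. Given $I=i$, the variable $Z$ has density at most $\omega_{m-d}/(\omega_m\zeta^d)$ and satisfies $\|Z\|\le1+\zeta$. The posterior probabilities $\pi_i(Z)=\mathbb P(I=i\mid Z)$ therefore obey
$$\mathbb E\max_i\pi_i(Z)\le\frac{101^d\,\omega_d\,\omega_{m-d}}{J\,\omega_m}\le\frac{101^d(3m/d)^{d/2}}J\le0.01 .$$
The second inequality holds because the product of balls of radii $\sqrt{d/m}$ and $\sqrt{1-d/m}$ lies in the unit ball. The third holds when $c_0$ is small.

For known $s$, the least probability of mispredicting $s_I$ is $\frac12\big(1-\mathbb E|\sum_i\pi_i(Z)s_i|\big)$. For uniform signs,
$$\mathbb E_s\Big|\sum_i\pi_is_i\Big|\le\Big(\sum_i\pi_i^2\Big)^{1/2}\le\big(\max_i\pi_i\big)^{1/2}.$$
The error averaged over $s$ is thus at least $0.45$.

As in A.4, a small fixed $\varepsilon>0$ changes this error by at most $0.01$ on average over $A$. Hence, for some fixed $s$, the conditional error is at least $0.1$ with probability greater than $0.1$ over $A$. The training sample is independent of the query and cannot reduce this error. On that event,
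$$\mathcal R\ge0.1\,t\tau^2\gtrsim1,\qquad\mathcal E\ge0.1\,t\tau\gtrsim1.\tag{8}$$
$\square$

## B Proofs for Supervised Classification

*Proof of Theorem 4.* Parts (ii) and (iii) follow from (7) and (8), since both constructions satisfy Assumption 2.

For (i), we may assume $L\ge1$. The set $\{|f|\le12\tau_L\}$ contributes at most $C_\beta(12\tau_L)^{1+\beta}$ to the excess error. Its complement is covered by the sets
$$V_l=\{12\tau_l<|f|\le24\tau_l\},\qquad1\le l\le L .$$
A sign error on $V_l$ forces $|\hat f-f|>12\tau_l$. Lemma 2 applies with $Z=\{0<|f|\le25\tau_l\}$, whose mass is $\lesssim\tau_l^\beta$. Therefore
$$\mathcal E(\operatorname{sign}\hat f)\lesssim\tau_L^{1+\beta}+\sum_{l=1}^L\tau_l^{1+\beta}(L-l+1)^22^{-\nu(L-l)}\lesssim\tau_L^{1+\beta},$$
because $1+\beta<\nu$. Finally, $\tau_L\asymp(N/n)^{\gamma/(2\gamma+1)}$. $\square$

## C Useful Facts

**Fact 1.** For $y\in\mathcal X$ and $0<t<1$, let $R_t(y)=\sup\{r\ge0:\mu(\mathbb B^\circ(y,r))\le t\}$. Continuity of measure gives
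$$\mu(\mathbb B^\circ(y,R_t(y)))\le t\le\mu(\mathbb B(y,R_t(y))).$$
Under Assumption 1, it follows that $|f-f(y)|\le t^\gamma$ on $\mathbb B(y,R_t(y))\cap\mathcal X$.

**Fact 2.** For unit vectors $u,v$, numbers $a,b\ge0$ and a vector $g\ne v$, the triangle inequality gives
$$\|au-bv\|\le|a-b|+\min(a,b)\|u-v\|,\qquad\|\operatorname{dir}(v-g)-v\|\le2\|g\| .$$

**Fact 3.** The space $\mathbb R^m$ contains at least $e^{m/100}$ unit vectors at mutual distances at least $1.3$. Indeed, for a maximal such family $(v_i)$, the caps $\{u:\langle u,v_i\rangle\ge0.155\}$ cover the sphere. Each cap has normalized measure at most $e^{-0.155^2m/2}$ (Ball, 1997, Lemma 2.2).

**Fact 4** (Uncompressed benchmark; cf. Chaudhuri and Dasgupta, 2014). Let $f_{n,k}$ be uncompressed KNN with uniform weights and $2k<n$. Under Assumption 1, Fact 1 and the Chernoff and Hoeffding bounds give, for every $x\in\mathcal X$,
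$$\mathbb P\big(|f_{n,k}(x)-f(x)|>(2k/n)^\gamma+s\big)\le e^{-k/4}+2e^{-ks^2/2}.$$
With $k\asymp n^{2\gamma/(2\gamma+1)}$, integration yields the rates of Theorems 3(i) and 4(i) with $N$ replaced by $1$.
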